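# How Far Is a Job from a Submodular Function?

Claude

*Autonomous unpublished manuscript*

**Keywords:** submodular functions, sequence submodularity, schedules

### Abstract

The greedy algorithms of Streeter and Golovin apply to *jobs*, which are monotone functions of a sequence of actions that have diminishing returns as the sequence is extended. Maximizing a job was introduced as a slight generalization of maximizing a monotone submodular set function. We ask how slight it is. Is every job close to a submodular set function?

There is good reason to expect so. We show that reordering a schedule changes its value by a factor of at most 2, that every job is within a constant factor of a subadditive set function, and that a job is exactly a submodular set function if performing an action twice is worth the same as performing it once.

Nevertheless, the answer is no. For every $\delta>0$ we construct a job on polynomially many actions that no monotone submodular function approximates within a factor of $T^{1/3-\delta}$ on schedules of $T$ or fewer distinct actions. Reordering changes the value of this job by a factor of only $1+o(1)$.

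The two classes also differ algorithmically. When each time slot has its own permitted actions, the best ratio achievable in polynomial time (unless P = NP) is $\frac12$ for jobs, compared with $1-\frac1e$ for set functions. Partial enumeration, which was stated to give a $1-\frac1e$ approximation for jobs under a hard budget, guarantees no constant better than $\frac12$.

## 1 Introduction

This paper studies the class of objective functions for which Streeter and Golovin [15] designed their offline and online greedy algorithms. The value of such a function may depend on the order in which actions are performed. In the set covering and restart problems that motivated the definition, however, order has no effect on value. It is therefore natural to ask whether the definition admits anything essentially new, or whether each function it admits is a mildly distorted submodular set function.

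### 1.1 Formal setup

Let $\mathcal A$ be a finite set of *actions*. Actions take unit time unless we say otherwise. A *schedule* is a finite sequence of actions, and it is *duplicate-free* if its actions are distinct. We write $PS$ for concatenation, $\langle\rangle$ for the empty schedule, $|S|$ for the number of actions in $S$, and $\ell(S)$ for their total duration. The schedule $S_{\le i}$ consists of the first $i$ actions of $S$, and $S_{>i}$ consists of the rest. The *gain* of action $a$ after $S$ is $f(a\mid S)=f(Sa)-f(S)$.

A *job* is a real function $f$ of schedules, with $f(\langle\rangle)=0$, such that for all schedules $P,S$ and all actions $a$:

1. (forward monotonicity) $f(P)\le f(PS)$.
2. (backward monotonicity) $f(S)\le f(PS)$.
3. (diminishing returns) $f(a\mid PS)\le f(a\mid P)$.

Non-negative combinations preserve each property. Replacing $f$ by $\min\{C,f\}$, for $C>0$, preserves property 2. It also preserves properties 1 and 3 taken together, because the new gain is $\min\{f(a\mid S),\max\{0,C-f(S)\}\}$. To put our jobs in exactly the form used in [15], one caps them, scales them into $[0,1]$, and lets them ignore all actions outside $\mathcal A$.

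**Example 1.** Let $x$ and $y$ be actions of any durations, and fix a deadline $d$. Before the deadline both actions earn reward at rate 1, and afterward only $y$ does. Thus

$$f(S)=\min\{d,\ell(S)\}+(\text{time that } S \text{ spends on } y \text{ after time } d).$$

Gains are non-negative and never increase as $S$ is extended. Putting actions in front of $S$ decreases neither term. So $f$ is a job. With unit durations and $d=1$ we have $f(xy)=2$ and $f(yx)=1$.

We compare jobs with a class somewhat larger than that of submodular set functions. Call $g$ *subsequence submodular* if $g(\langle\rangle)=0$ and

$$0\le g(a\mid S)\le g(a\mid S')\qquad\text{whenever } S' \text{ is a subsequence of } S. \tag{1.1}$$

This class contains every normalized monotone submodular function of the set of actions in $S$. It also contains the probabilistic covering functions of [15, §1.4.2] and the monotone sequence-submodular functions of Alaei, Makhdoumi and Malekian [1].

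We say that $g$ *approximates $f$ within $\alpha$ up to time $T$* if

$$g(S)\le f(S)\le\alpha\,g(S)\qquad\text{for all duplicate-free } S \text{ with } |S|\le T. \tag{1.2}$$

Duplicates are excluded because they would give a trivial separation from set functions, as the job $f(S)=|S|$ shows.

### 1.2 Summary of results

A job that is invariant under reordering is, on duplicate-free schedules, a monotone submodular set function. In §3 we show that every job is invariant up to a factor of 2 and subadditive up to a factor of 8. We also show that order can matter only if $f(aa)>f(a)$ for some action $a$.

Our main result, proved in §4, is that these facts do not bring a job close to any submodular function. There are jobs that are invariant up to a factor of $1+o(1)$, yet cannot be approximated within $T^{1/3-\delta}$ by any subsequence submodular function. In terms of the number $N$ of actions, the worst-case factor is at least $N^{\Omega(1)}$ and at most $O(\sqrt N\log N)$. We do not determine the exact exponent.

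In §5 we consider two ways of improving on the plain greedy algorithm for set functions. One obtains $1-\frac1e$ when each time slot has its own permitted actions. For jobs, we show that any constant better than $\frac12$ is NP-hard to obtain. The other is partial enumeration under a hard budget. Here we give a counterexample to a remark in [15, §3.2.1]. The numbered theorems of [15] are unaffected.

## 2 Related Work

Jobs were defined in [15]. Zhang *et al.* [17] study them as postfix-monotone string submodular functions. They refine the greedy bounds using curvature, and obtain the ratio $\frac12$ under string-matroid constraints. Alaei *et al.* [1] require diminishing returns along subsequences rather than prefixes. Qian *et al.* [13] record the implications among these definitions. Sallam *et al.* [14], in a model without repeated actions, give a three-element example showing that diminishing returns for single actions does not imply diminishing returns for appended sequences. We know of no earlier super-constant lower bound on the distance from jobs to either set functions or subsequence submodular functions.

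Distances between classes of set functions are better understood. Subadditive functions can be approximated by submodular ones within $O(\sqrt N\log N)$, and a polynomial loss is necessary [2, 3]. Chierichetti *et al.* [6] study the additive distance from approximately submodular functions to submodular ones. Such examples do not answer our question, because a set function that is a job is already submodular.

Our construction borrows two ideas. Balcan and Harvey [4] use sparse random set families to build matroids with prescribed large and small values. Our averaging argument, in which a distinguished element is hidden in a symmetric random configuration, resembles those of Immorlica *et al.* [10] for cost sharing.

For set functions, the ratio $1-\frac1e$ is achievable under a matroid constraint [5], including online [9], and under a knapsack constraint by partial enumeration [11, 16]. Our hardness proof hides a good solution, as in [12], and encodes that solution as a satisfying assignment, as in [7].

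## 3 Limits on the Effect of Order

In this section we show that jobs resemble set functions in several respects. For schedules $S$ and $Q$, define

$$\pi(S\mid Q)=\sum_{a\in S}f(a\mid Q),$$

where each action is counted as often as it occurs in $S$. The gain of an action after all of $S$ is at most its gain at its own position in $S$. Hence

$$\pi(S\mid S)\le f(S). \tag{3.1}$$

### 3.1 Replacing the parts of a schedule

The definition of a job says nothing directly about changing the middle of a schedule. We can nonetheless replace every part of a schedule, by repeatedly removing a part from the back and putting its replacement at the front. The case $k=1$ of the next lemma is the argument behind Fact 1 of [15].

**Lemma 1.** *For any job $f$ and any schedules $S_1,\dots,S_k$ and $Q_1,\dots,Q_k$,*

$$f(S_1\cdots S_k)\le f(Q_1\cdots Q_k)+\sum_{i=1}^k\pi(S_i\mid Q_i).$$

*Proof.* For any schedules $M,S,Q$, backward monotonicity and diminishing returns give

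$$f(MS)\le f(QMS)\le f(QM)+\pi(S\mid Q). \tag{3.2}$$

Apply this for $i=k,k-1,\dots,1$, with $S=S_i$, $Q=Q_i$, and $M=Q_{i+1}\cdots Q_kS_1\cdots S_{i-1}$. □

**Theorem 1.** *If $S'$ is a reordering of a subsequence of $S$, then $f(S')\le 2f(S)$ for every job $f$. The constant 2 is best possible.*

*Proof.* By Lemma 1 and (3.1), $f(S')\le f(S)+\pi(S'\mid S)\le f(S)+\pi(S\mid S)\le2f(S)$. Example 1 attains the bound. □

**Theorem 2.** *If a job satisfies $f(aa)=f(a)$ for every action $a$, then it is a monotone submodular function of the set of actions in the schedule.*

*Proof.* Taking $S=Q=a$ in (3.2) gives $f(Ma)\le f(aM)$. Thus a cyclic shift never decreases $f$. Repeated shifts return to the original schedule, so $f$ is invariant under them. Because $f(a\mid aM)\le f(a\mid a)=0$, we get

$$f(Maa)=f(aMa)=f(aM)=f(Ma).$$

By diminishing returns, $f(a\mid S)=0$ whenever $a$ occurs in $S$. Lemma 1 now gives $f(S')\le f(S)$ whenever every action of $S'$ occurs in $S$. So $f$ is a monotone set function, and diminishing returns makes it submodular. □

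### 3.2 Approximate subadditivity

Applying Lemma 1 repeatedly, with random replacements of geometrically decreasing length, gives the following theorem. Its proof appears in Appendix A.

**Theorem 3.** *For any job $f$ and any schedules $S_1,\dots,S_k$, we have $f(S_1\cdots S_k)\le8\sum_{i}f(S_i)$.*

**Corollary 1.** *On duplicate-free schedules, every job on $N\ge2$ actions is approximated within 16 by a monotone subadditive set function, and within $O(\sqrt N\log N)$ by a monotone submodular set function.*

*Proof.* For $X\subseteq\mathcal A$, let $\hat f(X)$ be the infimum of $\sum_if(S_i)$ over finite lists of schedules that together contain every action of $X$. Then $\hat f$ is monotone and subadditive. If $S$ lists $X$ without duplicates, Theorems 1 and 3 give $\hat f(X)\le f(S)\le16\hat f(X)$.

For the second claim we use the following result [2, 3]. Every normalized monotone subadditive function on $N$ elements is approximated within $O(\sqrt N\log N)$ by a function $X\mapsto(\sum_{a\in X}w_a)^{1/2}$ with $w\ge0$. Such a function is monotone and submodular. □

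## 4 A Job That Is Far from Submodular

This section proves our main result.

**Theorem 4.** *Fix $\delta\in(0,\frac13)$. For every sufficiently large $T$ there is a job $f$ on $T^{O(1/\delta^2)}$ unit-time actions with the following properties.*

1. *Reordering any schedule changes its value by a factor of at most $1+T^{-\Omega(\delta)}$.*
2. *No subsequence submodular function approximates $f$ within $T^{1/3-\delta}$ up to time $T$. In particular, no monotone submodular set function does.*

The actions will be the $r$-element subsets of a large set of *points*. We designate a sparse family of $q$-element sets of points as *blocks*. The job will give a large value to the actions inside a block, and a small value to the actions inside a typical set of about $q$ points. We will see that a submodular function cannot reproduce these values.

The difficulty is to reconcile them with the definition of a job. Once the points of an action have been seen, its gain must become small, and it cannot recover if those points later turn out to lie in a relevant block. Sparsity ensures that this mistake is rare. We begin with a way to repair the damage that a few mistakes do to backward monotonicity.

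### 4.1 Restoring backward monotonicity

The repair is to start the function after a random deadline, and to add a small reward for each action.

**Lemma 2.** *Suppose that $b(\langle\rangle)=0$, that $b$ has diminishing returns, and that all its gains lie in $[0,1]$. For an integer $d\ge1$ and a real $v\ge0$, define*

$$F(S)=\frac1d\sum_{i=0}^{d-1}\Big(\min\{i,|S|\}+b(S_{>i})\Big)+\frac vd\,|S|.$$

*Then $F$ is forward monotone and has diminishing returns. Moreover, $F(aS)\ge F(S)$ whenever $b(aS)\ge b\big((aS)_{>d}\big)-v$.*

*Proof.* In the $i$th summand, the gain of $a$ after $S$ is 1 if $|S|<i$ and is $b(a\mid S_{>i})$ otherwise. This is non-negative and does not increase as $S$ is extended. For the last claim, note that $S_{>i}=(aS)_{>i+1}$. The terms involving $b$ therefore telescope, and

$$F(aS)-F(S)\ge\frac1d\Big(b(aS)-b\big((aS)_{>d}\big)+v\Big).\qquad\square$$

### 4.2 A sparse family of blocks

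Let $r=\lceil3/\delta\rceil$. In the rest of §4, constants in asymptotic notation may depend on $r$, and $T$ is sufficiently large. Let $q$ be the largest integer with $\binom{2q}{r}\le T$, and set

$$m=\binom qr,\qquad K=\lceil m^{1/3}\rceil,\qquad D=q^{2r^2+2r+6}.$$

Then $q=\Theta(T^{1/r})$, $m=\Theta(T)$, and $2q\le K\le q^r$. Let $U$ be a set of $D$ points. We write $\binom Xr$ for the collection of $r$-subsets of $X$, and take $\mathcal A=\binom Ur$. Thus $|\mathcal A|\le D^r=O(T^{2r^2+2r+6})$.

The following lemma is a routine application of the probabilistic method, and is proved in Appendix A.

**Lemma 3.** *There is a family $\mathcal Y$ of $q$-subsets of $U$, called blocks, such that:*

*(a) every action is contained in at least $q/2$ and at most $2q$ blocks;*

*(b) for every $V\subseteq U$ with $|V|\le K$, at most $3K$ blocks have more than $r$ points in $V$.*

### 4.3 The job

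Let $V(S)\subseteq U$ be the union of the actions in $S$. Call an action $a$ *special in* a set $V$ if $a\subseteq V$ and some block $Y\supseteq a$ has $|Y\cap V|>r$. An action that is special in $V$ is special in every superset of $V$. Define

$$h(S)=\text{the number of distinct actions of } S \text{ that are special in } V(S).$$

The function $h$ does not depend on order, but it lacks diminishing returns. We imitate it by a function that has them. Say that $a$ is *dead after* $S$ if either

- $a$ occurs in $S$, or
- for some prefix $P$ of $S$ (possibly $S$ itself), $a\subseteq V(P)$ and $a$ is not special in $V(P)$.

Let $b(\langle\rangle)=0$. Let $b(a\mid S)$ be 0 if $a$ is dead after $S$, and 1 otherwise. A dead action stays dead as the schedule is extended, so $b$ satisfies the hypotheses of Lemma 2.

**Lemma 4.** *If $|V(S)|\le K$, then for every $i\ge0$,*

$$h(S)-i-3K\le b(S_{>i})\le h(S)+K.$$

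*Proof.* Consider the actions that gain 1 as $S_{>i}$ is performed. At most $K$ of them bring in a new point. The others are distinct, and each is special in a subset of $V(S)$. This proves the upper bound.

For the lower bound, at least $h(S)-i$ distinct actions of $S_{>i}$ are special in $V(S)$. Let $a$ be one of them, and choose a block $Y\supseteq a$ with $|Y\cap V(S)|>r$. Suppose the first occurrence of $a$ in $S_{>i}$ gains nothing. Then for some prefix $P$ of $S_{>i}$, the action $a$ is contained in $V(P)$ but is not special there. This forces

$$Y\cap V(P)=a.$$

As $P$ grows, the sets $Y\cap V(P)$ form a chain, and a chain contains at most one set of size $r$. So each block $Y$ accounts for at most one such action. By Lemma 3(b), there are at most $3K$ possible blocks. □

Let $F$ be the function of Lemma 2 with $d=K^2$ and $v=4K$. Our job is

$$f(S)=\min\big\{m,\ F(S)+qK^2\,|V(S)|\big\}. \tag{4.1}$$

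Because $K^3\ge m$, we have $f(S)=m$ whenever $|V(S)|>K$. The second term thus disposes of all schedules to which Lemma 4 does not apply.

**Lemma 5.** *The function $f$ is a job, and reordering a schedule changes its value by a factor of at most $1+8/q$.*

*Proof.* Both $F$ and $|V(\cdot)|$ are forward monotone and have diminishing returns, so the same is true of $f$.

For backward monotonicity it is enough to show that $f(aS)\ge f(S)$. This is clear if $|V(aS)|>K$. Otherwise, Lemma 4 applied to $aS$ with $i=0$ and with $i=d$ gives

$$b(aS)\ge h(aS)-3K\ge b\big((aS)_{>d}\big)-4K.$$

Lemma 2 then gives $F(aS)\ge F(S)$, and hence $f(aS)\ge f(S)$.

For the claim about reordering, we may assume that $S$ is nonempty and $|V(S)|\le K$. Lemma 4 and the definition of $F$ give

$$\Big|F(S)-h(S)-\frac{4|S|}{K}\Big|\le K^2+3K\le4K^2. \tag{4.2}$$

So reordering changes the second argument of the minimum in (4.1) by at most $8K^2$. That argument is at least $qK^2$. □

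We need two more consequences of (4.1) and (4.2). Let

$$L=2q^2K^2+4K^2+4T/K=O\big(q^2m^{2/3}\big).$$

**Fact 1.** *Suppose $|S|\le T$ and $|V(S)|\le2q$. If $h(S)=0$, then $f(S)\le L$. If $S$ contains all of $\binom Yr$ for some block $Y$, then $f(S)=m$.*

The second statement holds because $h(S)\ge m$, and because the term $qK^2|V(S)|$ exceeds the error in (4.2).

### 4.4 The lower bound

**Lemma 6.** *Let $g$ be subsequence submodular, with $g(S)\le f(S)$ for all duplicate-free $S$ with $|S|\le T$. Then some such schedule has $f(S)=m$ and $g(S)\le17L$.*

*Proof.* Fix a linear order on $\mathcal A$. For a set $B$ of actions, let $\sigma(B)$ list $B$ in this order. For a set $X$ of $q+r$ points and an action $a\subseteq X$, define

$$\Delta(X,a)=g\Big(a\ \Big|\ \sigma\big(\{a'\in\tbinom Xr:a'<a\}\big)\Big)\ge0.$$

Call $X$ *plain* if no block has more than $r$ points in $X$. For plain $X$, telescoping and Fact 1 give

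$$\sum_{a\in\binom Xr}\Delta(X,a)=g\Big(\sigma\big(\tbinom Xr\big)\Big)\le L. \tag{4.3}$$

Choose a block $Y$ uniformly at random, and then choose a $q$-subset $Z$ of $U\setminus Y$ uniformly at random. Let $B$ consist of the actions that are contained in $Y\cup Z$ and meet $Z$. Define

$$S=\sigma(B)\ \sigma\big(\tbinom Yr\big).$$

This schedule is duplicate-free and has $\binom{2q}r\le T$ actions. By Fact 1, $f(S)=m$.

Let $E$ be the event that no block contains an $(r+1)$-subset of $Y\cup Z$ that meets $Z$. To bound its probability, list $Z$ in random order as $z_1,\dots,z_q$. Condition on $Y$ and on all the $z_j$ other than $z_i$. These $2q-1$ points contain at most $T$ actions. By Lemma 3(a), the blocks containing these actions cover at most $2q^2T$ points. The point $z_i$ is uniform over more than $D-2q$ possibilities. Summing over $i$,

$$\mathbb P[\text{not } E]\le\frac{2q^3T}{D-2q}\le\frac12.$$

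Suppose $E$ holds. Then no action of $B$ is special in $Y\cup Z$, so $g(\sigma(B))\le L$ by Fact 1. For every $a\in\binom Yr$, the set $Z\cup a$ is plain, because each of its $(r+1)$-subsets meets $Z$. Furthermore, every action in $Z\cup a$ other than $a$ belongs to $B$. The schedule that defines $\Delta(Z\cup a,a)$ is therefore a subsequence of $\sigma(B)$. By (1.1),

$$g(S)\le L+\sum_{a\in\binom Yr}\Delta(Z\cup a,a)\cdot\mathbf 1[Z\cup a\text{ is plain}]\qquad\text{on } E. \tag{4.4}$$

It remains to bound the expectation of this sum. Choose $a$ uniformly from $\binom Yr$. By Lemma 3(a), $|\mathcal Y|\,m\ge\frac q2\binom Dr$. Hence any particular value of the pair $(a,Z)$ has probability at most

$$\frac{2q}{|\mathcal Y|\,m\binom{D-q}{q}}\le\frac{4}{\binom Dr\binom{D-q}q}\le\frac{8}{\binom Dr\binom{D-r}q}.$$

The last step uses $\binom{D-q}q\ge(1-q^2/D)\binom Dq\ge\frac12\binom{D-r}q$.

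Thus the distribution of $(a,Z)$ is at most 8 times the uniform distribution on disjoint pairs. Under the uniform distribution, $X=Z\cup a$ is a uniform $(q+r)$-set and $a$ is a uniform action inside it. By (4.3), the sum in (4.4) has expectation at most

$$m\cdot8\cdot\frac{L}{\binom{q+r}r}\le8L.$$

The sum is non-negative and $\mathbb P[E]\ge\frac12$, so $\mathbb E[g(S)\mid E]\le17L$. Some outcome gives the required schedule. □

*Proof of Theorem 4.* The number of actions was bounded in §4.2. Lemma 5 shows that $f$ is a job with the first property. If $g$ satisfies (1.1) and (1.2), then Lemma 6 gives

$$\alpha\ge\frac{m}{17L}=\Omega\big(m^{1/3}/q^2\big)=\Omega\big(T^{1/3-2/r}\big).$$

Since $2/r<\delta$, this exceeds $T^{1/3-\delta}$ for large $T$. □

## 5 Algorithms That Do Not Extend to Jobs

Theorem 4 rules out transferring constant-factor guarantees to jobs by pointwise approximation. In this section we show, using much simpler jobs, that two such guarantees do not transfer at all.

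### 5.1 Time slots with their own actions

In the *slotted* problem we are given nonempty sets $\mathcal A_1,\dots,\mathcal A_T\subseteq\mathcal A$, and must choose $a_t\in\mathcal A_t$ to maximize $f(a_1\cdots a_T)$. For set functions, a $1-\frac1e$ approximation can be computed in polynomial time [5] and can be learned online [9].

For jobs, the argument of Fisher *et al.* [8] still gives $\frac12$ (see also [17]). Let $G$ fill the slots in order, always with a permitted action of largest gain. For any feasible schedule $O=o_1\cdots o_T$, Lemma 1 gives

$$f(O)\le f(G)+\sum_tf(o_t\mid G_{\le t-1})\le2f(G).$$

This cannot be improved.

**Theorem 5.** *Fix $\epsilon\in(0,\frac12]$. It is NP-hard to find a $(\frac12+\epsilon)$-approximate solution to the slotted problem, even for polynomial-time computable jobs on three actions. Given only oracle access to the job, finding one with probability at least $\frac12$ requires $2^{\Omega(\epsilon T)}$ evaluations.*

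*Proof.* The actions are the *bits* 0 and 1, and a third action $z$. Let $\Pi\subseteq\{0,1\}^k$ be a set of *passwords*, and let $d=\lceil k/\epsilon\rceil$.

If a password occurs in consecutive positions of $S_{\le d}$, let $c(S)$ be the number of bits of $S_{\le d}$ that come after the end of the earliest such occurrence. Otherwise let $c(S)=0$. Let $\beta(S)$ and $\zeta(S)$ count the bits and the copies of $z$, respectively, in $S_{>d}$. Define

$$f(S)=\min\{d,|S|\}+\beta(S)+\min\{\zeta(S),c(S)\}.$$

While $|S|<d$, every gain is 1. After that, $c(S)$ is fixed, every bit gains 1, and $z$ gains 1 until $\zeta(S)$ reaches $c(S)$. So $f$ is forward monotone and has diminishing returns.

If $|S|<d$, then $f(aS)=f(S)+1$. If $|S|\ge d$, putting $a$ in front pushes the $d$th action $x$ of $S$ past the deadline. If $c(S)>0$, the earliest password in $S$ ends before position $d$, so it still lies within $(aS)_{\le d}$. In either case,

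$$c(aS)\ge c(S)-\mathbf 1[x\text{ is a bit}],\qquad\beta(aS)=\beta(S)+\mathbf 1[x\text{ is a bit}],\qquad\zeta(aS)\ge\zeta(S).$$

Hence $f(aS)\ge f(S)$, and $f$ is a job.

Let $T=2d$. Permit only bits in the first $d$ slots, and only $z$ in the last $d$. A feasible schedule with no password has value $d$. One that begins with a password has value $2d-k$. Because

$$(\tfrac12+\epsilon)(2d-k)\ge(\tfrac12+\epsilon)(2-\epsilon)d>d,$$

every $(\frac12+\epsilon)$-approximate solution contains a password, provided that one exists. Taking $\Pi$ to be the satisfying assignments of a formula in $k$ variables proves NP-hardness.

For the oracle bound, let $\Pi$ consist of one uniformly random string. Fix the coins of an algorithm that makes $M$ evaluations, and run it on the job with $\Pi=\emptyset$. The first $d$ positions of its queries and its output contain at most $(M+1)d$ strings of $k$ consecutive bits. Unless the password is among them, the algorithm behaves identically on the true job and returns a schedule of value $d$. Its success probability is therefore at most $(M+1)d\,2^{-k}$. □

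### 5.2 Partial enumeration

Consider maximizing $f(S)$ subject to $\ell(S)\le T$, where actions have different durations. *Partial enumeration* tries every feasible initial schedule of at most $k$ actions. It extends each one greedily, by gain per unit time, within the budget, and returns the best result. For set functions, $k=3$ gives the ratio $1-\frac1e$ [11, 16]. It is stated in [15, §3.2.1] that the same holds for jobs.

**Theorem 6.** *For every $k$ and every $\epsilon>0$, there are a job on two actions and a budget for which partial enumeration obtains at most $\frac12+\epsilon$ times the optimal value.*

*Proof.* In Example 1, let $x$ have duration 1 and let $y$ have duration $d$, where $d>k$ is an integer. Add to the job the number of occurrences of $y$, and let $T=2d-1$. The schedule consisting of $d-1$ copies of $x$ followed by $y$ is feasible and has value $2d$.

The gain of $y$ per unit time is always $1+1/d$, while that of $x$ is at most 1. If the initial schedule does not contain $y$, then $y$ fits, and the greedy rule appends it at once. Thus in every candidate, at most $k$ actions precede $y$.

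After $y$, the action $x$ gains nothing and a second $y$ does not fit. (A truncated copy of $y$ lies outside $\mathcal A$ and also gains nothing.) Every candidate therefore has value at most $k+d+1$. Taking $d$ large proves the theorem. □

The analysis for set functions moves the most valuable elements of an optimal solution to the front. For jobs, this step can cost nearly the full factor of 2 allowed by Theorem 1.

## 6 Open Problems

1. *The right exponent.* The set function $\max_{a\in S}f(a)$ approximates any job within $T$ up to time $T$. The worst-case exponent of $T$ therefore lies between $\frac13$ and 1. What is its value?

2. *Hard budgets.* Theorem 6 rules out one algorithm. We do not know whether some other polynomial-time algorithm achieves $1-\frac1e$ for every job and every budget.

3. *Fractional subadditivity.* Can the subadditive function in Corollary 1 be replaced by a maximum of additive functions, at the cost of a larger constant?

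## 7 Conclusions

We asked whether jobs are approximately submodular set functions. Their dependence on order is limited to a factor of 2, and they are subadditive up to a constant. Even so, a vanishingly small dependence on order can put a job polynomially far from every monotone submodular function. The greedy guarantees of [15] thus apply to a substantially larger class than the set functions that motivated them, and some stronger guarantees for set functions fail on that class.

## Appendix A: Additional Proofs

**Theorem 3.** *For any job $f$ and any schedules $S_1,\dots,S_k$, we have $f(S_1\cdots S_k)\le8\sum_if(S_i)$.*

*Proof.* First consider one nonempty schedule $S$, with $n=|S|$. Let $a_1,a_2,\dots$ be the actions at independent, uniformly random positions of $S$, and let

$$\gamma_j=\mathbb E\,f(a_j\mid a_1\cdots a_{j-1}).$$

These numbers are non-negative. They are non-increasing, because $\gamma_{j+1}\le\mathbb E\,f(a_{j+1}\mid a_1\cdots a_{j-1})=\gamma_j$. By Lemma 1 and (3.1),

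$$\sum_{j=1}^n\gamma_j=\mathbb E\,f(a_1\cdots a_n)\le f(S)+\mathbb E\,\pi(a_1\cdots a_n\mid S)=f(S)+\pi(S\mid S)\le2f(S).$$

Let $n_t=\lfloor n/2^t\rfloor$ and $S^0=S$. For $t\ge1$, let $S^t$ consist of $n_t$ fresh samples of this kind. Then $S^t$ is empty for large $t$, and for every $t\ge0$,

$$\mathbb E\,\pi(S^t\mid S^{t+1})=n_t\,\gamma_{n_{t+1}+1}.$$

We claim that

$$\sum_{t\ge0}n_t\,\gamma_{n_{t+1}+1}\le4\sum_{j=1}^n\gamma_j.$$

Both sides are linear in $(\gamma_1,\dots,\gamma_n)$. That vector is a non-negative combination of the vectors $(\mathbf 1[j\le s])_{j}$ for $1\le s\le n$, so it suffices to check these. For such a vector, the left side is the sum of those $n_t$ with $n_{t+1}\le s-1$. Each of these is at most $2s-1$, and each after the first is at most half the preceding one. Their sum is less than $4s$, which proves the claim. Consequently

$$\sum_{t\ge0}\mathbb E\,\pi(S^t\mid S^{t+1})\le8f(S).$$

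Now discard any empty $S_i$, and carry out this construction for each of the others. For every $t$, Lemma 1 gives

$$f(S_1^t\cdots S_k^t)\le f(S_1^{t+1}\cdots S_k^{t+1})+\sum_i\pi(S_i^t\mid S_i^{t+1}).$$

Summing over $t$ and taking expectations completes the proof. □

**Lemma 3.** *There is a family $\mathcal Y$ of $q$-subsets of $U$ such that (a) every action is contained in at least $q/2$ and at most $2q$ blocks, and (b) for every $V\subseteq U$ with $|V|\le K$, at most $3K$ blocks have more than $r$ points in $V$.*

*Proof.* Include each $q$-subset of $U$ independently with probability $q/\binom{D-r}{q-r}$.

The number of blocks containing a given action is binomial with mean $q$. By the Chernoff bound, (a) fails with probability at most $2D^re^{-q/8}$. This tends to zero, because $D^r$ is polynomial in $q$.

For (b) it is enough to consider sets $V$ of exactly $K$ points. The expected number of blocks containing a given $(r+1)$-set is $q(q-r)/(D-r)\le q^2/D$. So the expected number of blocks with more than $r$ points in $V$ is

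$$\lambda\le\frac{K^{r+1}q^2}{D}\le\frac{q^{r^2+r+2}}{D}\le D^{-1/2}.$$

Blocks are included independently, so the probability that there are at least $3K$ such blocks is at most $\lambda^{3K}\le D^{-3K/2}$. There are at most $D^K$ choices of $V$. Thus (b) fails with probability at most $D^{-K/2}$, and for large $q$ some family has both properties. □
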